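\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Tnd}{\mathrm{T}_{\mathrm{nd}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Non-decision time is not identified by varying difficulty in
drift-diffusion processes with unrestricted drift variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that choices and response times need not determine the division
of response time into decision and non-decision parts when the
trial-to-trial distribution of drift rates is unrestricted. Suppose that
data come from the unbiased pure drift-diffusion model at any number of
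difficulty levels. Then any fraction less than one of the mean decision
time in the easiest condition can be moved into a non-decision time
common to all conditions. The drift distributions change, but the
threshold, the noise and the joint distributions of choices and response
times remain exactly the same. For the extended model, with Gaussian
drift and independent starting points bounded away from the thresholds,
we obtain exact transfers at a larger threshold: an explicit amount at
every parameter value, and nearly the whole amount close to the unbiased
pure model. Bias and variability of starting points can always be absorbed
into the drift distribution if the threshold is multiplied by $\sqrt8$.
In contrast, observations at two thresholds identify an unbiased pure
model with nonzero drift among all unbiased models whose drift and
non-decision time distributions do not depend on the threshold. The
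alternative drift distributions are explicit and non-Gaussian, and their
positivity comes from MacMahon's generalized divisor sums.

\vspace{0.3cm}
\textbf{Classification:} Decision theory

\textbf{Running title:} Exact trade-offs with non-decision time
\end{abstract}

\section{Introduction}
\label{s.intro}

In this paper we ask how much of a response time (RT) can be attributed to
the accumulation of evidence, when evidence obeys the drift-diffusion
model (DDM)
\begin{equation}
dx = A\,dt+\sigma\,dW,\qquad x(0)=X_0 .
\label{e.ddm}
\end{equation}
The decision time (DT) is the first time at which $x$ reaches $+z$ or
$-z$, and the threshold reached is the choice. One observes the choice and
$\mathrm{RT}=\mathrm{DT}+\Tnd$, where $\Tnd$ is an independent
non-decision time. In the pure DDM the drift rate $A$ and starting point
$X_0$ are constants. In Ratcliff's extended DDM \cite{Rat78,RR98} they are
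drawn afresh on each trial, conventionally from Gaussian and uniform
distributions.

Separating DT from $\Tnd$ is an old problem \cite{Luce} and one of the main
uses of the model. For the unbiased pure DDM with constant $\Tnd$ it can be
done from the error rate and two moments \cite{EZ}. Verdonck and
Tuerlinckx \cite{VT} allow $\Tnd$ an arbitrary distribution and eliminate
it by comparing experimental conditions within a parametric decision
model. Srivastava, Holmes and Simen \cite{SHS} computed the first three
moments of DT. For the unbiased pure DDM they found that the coefficient
of variation (CV) tends to $\sqrt{2/3}$ at low accuracy and that the
skewness to CV ratio tends to $3$ at high accuracy. They suggested
estimating $\Tnd$ from these limits, also in the extended DDM, and left
the development of rigorous methods open.

We show that any such method must rest on distributional assumptions that
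difficulty manipulations cannot test. For unbiased pure data with constant
$\Tnd$ we find all values of the mean non-decision time that are compatible
with the data when these assumptions are dropped. They fill the interval
from the smallest possible RT to the smallest mean RT
(Theorem~\ref{t.pure} and Corollary~\ref{c.range}). We then show that the
starting point can be eliminated from every extended DDM
(Theorem~\ref{t.start}), and use this to move decision time into
non-decision time in Ratcliff's model (Theorem~\ref{t.ext}). We finish with
a design that does identify $\Tnd$ for pure data, among unbiased models
(Proposition~\ref{p.two}). Table~\ref{tab} collects the results.

The closest earlier work concerns the flexibility of random drift. Jones
and Dzhafarov \cite{JD} showed that accumulator models with unrestricted
growth rates can match any choice and RT data. Smith, Ratcliff and McKoon
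\cite{SRM} objected that the argument admits models with little or no
diffusion; see also \cite{HWB}. Simulations in \cite{Rat13} found parameter
estimates largely robust to moderate changes in distributional form. In our
equivalences $\sigma$ is fixed and positive, and in Theorem~\ref{t.pure} the
threshold is fixed as well. On the positive side, Echenique \emph{et al.}
\cite{EFHJ} consistently estimate the threshold, the mean drift and a
\emph{constant} non-decision time for unbiased models with bounded or
sufficiently light-tailed drift. Identification results without a
non-decision time appear in \cite{Abb,FNSS}. The connection between
Brownian exit times and theta functions is classical \cite{BPY,SV}. The two
series identities that we use are due to Andrews and Rose \cite{AR}. What we
add is their interpretation as drift distributions, and the estimates
needed to match both responses at once.

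\subsection*{Notation and units}

We measure evidence in units of $\sigma$, so that $\sigma=1$, and time in
seconds. A \emph{model} consists of a threshold $z>0$, a joint distribution
of $(A,X_0)$ on $\mathbb{R}\times(-z,z)$, and a distribution of
$\Tnd\ge0$. The pair $(A,X_0)$, the Wiener process $W$ and $\Tnd$ are
independent. A model is \emph{unbiased} if $X_0=0$ on every trial. Two
models are \emph{equivalent} if they give the same joint distribution of
choice and RT. They then share the error rate and every conditional and
unconditional moment.

We write $f_\pm(t)\,dt=\prob(\mathrm{DT}\in dt,\ x(\mathrm{DT})=\pm z)$,
$D=d/dt$, and
\begin{equation}
\Lambda=\frac{\pi^2}{8z^2},\qquad \Lambda_n=(2n-1)^2\Lambda,\qquad
\nu_n(a)=\frac{a^2}{2}+\Lambda_n\qquad(n\ge1).
\end{equation}
A \emph{delay} is a sum $U$ of $N$ independent exponential variables with
means $\varepsilon_1,\dots,\varepsilon_N>0$, independent of everything
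else. Its Laplace transform is $1/P(s)$, where
\begin{equation}
P(s)=\prod_{n=1}^N(1+\varepsilon_ns).
\end{equation}

\section{Decision time densities under random drift}
\label{s.dens}

\subsection{The pure DDM}

We first recall standard formulae \cite{BS,Rat78}. For $A=a$ and $X_0=x$,
\begin{equation}
f_\pm(t)=e^{a(\pm z-x)-a^2t/2}\,g(t;\pm x),
\label{e.f}
\end{equation}
where, with $\theta=\pi(z-x)/(2z)$ and $d_n=z-x+4nz$,
\begin{equation}
g(t;x)=\frac{\pi}{4z^2}\sum_{n\ge1}n\sin(n\theta)\,e^{-n^2\Lambda t}
=\sum_{n\in\mathbb{Z}}\frac{d_n}{\sqrt{2\pi t^3}}\,e^{-d_n^2/(2t)} .
\label{e.g}
\end{equation}
The densities of a general model are averages of Eqn.~\eqref{e.f}. We put
$h_z(t)=g(t;0)$. For $x=0$,
\begin{equation}
\E[e^{-s\mathrm{DT}}]=\frac{\cosh(az)}{\cosh(z\sqrt{a^2+2s})}
=\prod_{n\ge1}\frac{1}{1+s/\nu_n(a)},\qquad
m(a):=\E[\mathrm{DT}]=\frac za\tanh(az)=\sum_{n\ge1}\frac1{\nu_n(a)},
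\label{e.lt}
\end{equation}
with $m(0)=z^2$.

\subsection{A criterion for unbiased models}

\begin{lem}\label{l.crit}
Let $f_\pm\ge0$ satisfy $\int_0^\infty(f_++f_-)\,dt=1$. Let $Z>0$ and
$y=y(\lambda)=Z\sqrt{2\lambda}$. Then $f_\pm$ are the DT densities of an
unbiased model with threshold $Z$ if and only if
\begin{equation}
f_\pm(t)=h_Z(t)\int_{[0,\infty)}e^{-\lambda t}M_\pm(d\lambda)
\label{e.M}
\end{equation}
for nonnegative measures that satisfy $M_\pm\ge e^{-2y}M_\mp$.
\end{lem}

\begin{proof}
Let $\mu_\pm$ be the images under $a\mapsto a^2/2$ of the drift distribution
restricted to $\{\pm a>0\}$. Averaging Eqn.~\eqref{e.f} gives
Eqn.~\eqref{e.M} with
\begin{equation}
M_\pm=e^y\mu_\pm+e^{-y}\mu_\mp\ \text{ on }(0,\infty),\qquad
M_\pm(\{0\})=\prob(A=0).
\label{e.Mmu}
\end{equation}
The first relation inverts to
\begin{equation}
\mu_\pm=\frac{e^yM_\pm-e^{-y}M_\mp}{2\sinh 2y}.
\label{e.muM}
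\end{equation}
The stated inequalities say exactly that these measures are nonnegative and
that $M_+(\{0\})=M_-(\{0\})$. Each pair \eqref{e.f} has total integral one,
so by Tonelli's theorem the drift measure so defined has mass
$\int(f_++f_-)\,dt=1$.
\end{proof}

Removing a delay from DT amounts to applying the operator $P(D)$.

\begin{lem}\label{l.delay}
Consider a model with $|X_0|\le x_*<z$ and constant or Gaussian drift.
Suppose that $P(D)f_\pm$ have the form \eqref{e.M}, with nonnegative
measures that satisfy $M_\pm\ge e^{-2y}M_\mp$. Then the model is equivalent
to an unbiased model with threshold $Z$ and non-decision time $\Tnd+U$.
\end{lem}

\begin{proof}
By the two series \eqref{e.g}, every time derivative of $g$ is bounded and
tends to $0$ as $t\to0$, uniformly for $|x|\le x_*$. Since
$\E[|A|^ie^{2z|A|}]<\infty$ for all $i$, we may differentiate under the
average, and $f_\pm$ have the same properties. Integration by parts gives
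\[
\int_0^\infty e^{-st}P(D)f_\pm\,dt=P(s)\int_0^\infty e^{-st}f_\pm\,dt,
\qquad s>0 .
\]
Letting $s\to0$ shows that the nonnegative functions $P(D)f_\pm$ have total
integral one, so Lemma~\ref{l.crit} applies to them. Adding $U$ divides
their transforms by $P(s)$ and restores $f_\pm$.
\end{proof}

\subsection{MacMahon's series}

The task is thus to divide by $h_Z$ and obtain nonnegative coefficients.
For $|q|<1$ let $\phi(q)=\prod_{n\ge1}(1-q^n)$. Following MacMahon
\cite{Mac}, put $\cA_0=\cC_0=1$ and
\begin{equation}
\cA_i(q)=\sum_{0<n_1<\dots<n_i}\ \prod_{l=1}^i\frac{q^{n_l}}{(1-q^{n_l})^2},
\qquad
\cC_i(q)=\sum_{\substack{0<n_1<\dots<n_i\\ n_l\text{ odd}}}\
\prod_{l=1}^i\frac{q^{n_l}}{(1-q^{n_l})^2}.
\end{equation}
These power series have nonnegative coefficients, and $\cC_i$ begins with
$q^{i^2}$. From Jacobi's triple product, Andrews and Rose
\cite[Theorem~1 and Corollary~2]{AR} derived
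\begin{align}
\sum_{n\ge i}(-1)^{n+i}(2n+1)\frac{(n+i)!}{(n-i)!}\,q^{n(n+1)/2}
&=(2i+1)!\,\phi(q)^3\cA_i(q),
\label{e.AR1}\\
1+2\sum_{n\ge1}\cos(n\theta)\,q^{n^2}
&=\frac{\phi(q)^2}{\phi(q^2)}\sum_{i\ge0}\cC_i(q)\,(2+2\cos\theta)^i .
\label{e.AR2}
\end{align}
The case $i=0$ of Eqn.~\eqref{e.AR1} is Jacobi's identity, and gives
\begin{equation}
h_Z(t)=\frac{\pi}{4Z^2}\,q^{1/8}\phi(q)^3,\qquad q=e^{-\pi^2t/Z^2}.
\label{e.h}
\end{equation}

\section{The pure DDM: Moving decision time into non-decision time}
\label{s.pure}

\subsection{Exact equivalence at all difficulty levels}

Among unbiased pure models, two difficulty levels determine everything.
The error rates give $a_1z$ and $a_2z$. If $|a_1|\ne|a_2|$, the difference
of the mean RTs then gives $z$, and dividing Laplace transforms gives the
distribution of $\Tnd$. Once the competing models may have random drift, no
number of levels is enough.

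\begin{thm}\label{t.pure}
{\em Transfer at a fixed threshold.} Fix $z>0$ and $a_*\ge0$, and let $U$
be a delay with
\begin{equation}
\varepsilon_n\le1/\nu_n(a_*),\qquad n=1,\dots,N .
\label{e.eps}
\end{equation}
For every $|a|\le a_*$, the unbiased pure DDM with drift $a$, threshold $z$
and any non-decision time $\Tnd$ is equivalent to an unbiased model with the
same threshold and non-decision time $\Tnd+U$. Its drift distribution is
\begin{equation}
\prob\Big(A=\pm\frac{y_k}{z}\Big)=c_k\,\frac{\sinh(y_k\pm az)}{\sinh2y_k},
\qquad y_k=\sqrt{a^2z^2+2\pi^2k},\qquad k\ge0,
\label{e.law}
\end{equation}
with $c_k\ge0$ given by Eqn.~\eqref{e.ck}. If $a=0$, the term $k=0$ means
$\prob(A=0)=c_0$. Moreover $\E[e^{b|A|}]<\infty$ for all $b<z$.
\end{thm}

The proof is in Appendix~\ref{a.pure}. The delay does not depend on $a$, so
in the alternative account, as in the original one, difficulty affects only
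the drift.

For an example take $a=a_*=0$, $N=1$ and $\varepsilon_1=8z^2/\pi^2$, which is
$81\%$ of the mean DT. Then $c_0=0$ and $c_k=24\,\sigma_1(k)$, where
$\sigma_1(k)$ is the sum of the divisors of $k$. The drift is symmetric, with
\begin{equation}
\prob\Big(|A|=\frac{\pi\sqrt{2k}}{z}\Big)
=\frac{24\,\sigma_1(k)}{\cosh(\pi\sqrt{2k})}
\approx0.564,\ 0.269,\ 0.087,\ 0.046,\dots\qquad(k=1,2,\dots).
\end{equation}
A participant who accumulates pure noise cannot be distinguished from one
who decides quickly on strong evidence of random sign and then takes an
exponential time to respond.

\subsection{The range of mean non-decision times}

\begin{cor}\label{c.range}
Let data come from unbiased pure DDMs with drifts $a_1,\dots,a_J$, a common
threshold $z$ and a common constant non-decision time $t_0$. Put
$a_*=\max_j|a_j|$. Consider all families of $J$ models that reproduce these
data and share one non-decision time distribution. The set of means of that
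distribution is exactly
\begin{equation}
\big[\,t_0,\ t_0+m(a_*)\,\big)
=\Big[\operatorname{ess\,inf}\mathrm{RT},\ \min_j\E[\mathrm{RT}_j]\Big).
\label{e.range}
\end{equation}
Every value is attained by unbiased models with threshold $z$.
\end{cor}

\begin{proof}
In any model DT is positive, and is arbitrarily small with positive
probability. Hence the non-decision time is at least $t_0$ almost surely,
and its mean is less than every mean RT. The true models attain $t_0$. For
the other values take $\varepsilon_n=b/\nu_n(a_*)$, $0<b\le1$, in
Theorem~\ref{t.pure}. By Eqn.~\eqref{e.lt}, $\E[U]$ covers $(0,m(a_*))$ as
$b$ and $N$ vary.
\end{proof}

Over these models, every estimator of the mean non-decision time therefore
has worst-case expected error at least $m(a_*)/2$, whatever the sample size
and even if $z$ is known. Take $z=0.6$, $a_*=2$ and $t_0=0.45$, which are
representative values in \cite{SHS} after rescaling from $\sigma=0.1$. The
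interval \eqref{e.range} then runs from $450$ to about $700$ msec.

\subsection{Coefficient of variation and skewness}

By Eqn.~\eqref{e.lt}, the $i$-th cumulant of DT in the alternative model is
\begin{equation}
\kappa_i=(i-1)!\,\Big[\sum_{n\ge1}\nu_n(a)^{-i}-\sum_{n\le N}\varepsilon_n^i\Big].
\end{equation}
Take $|a|=a_*$ and equality in \eqref{e.eps}, so that only the terms $n>N$
remain. Since $\nu_n\sim4\Lambda n^2$,
\begin{equation}
\mathrm{CV}\sim\frac1{\sqrt{3N}}\to0
\quad\text{and}\quad
\frac{\mathrm{Skew}}{\mathrm{CV}}=\frac{\kappa_1\kappa_3}{\kappa_2^2}\to\frac{18}5
\qquad\text{as }N\to\infty ,
\end{equation}
at every error rate. The limits $\sqrt{2/3}$ and $3$ of \cite{SHS} thus fail
for models that generate exactly the same observations as the pure DDM.

\section{The extended DDM: Eliminating the starting point}
\label{s.start}

A displaced starting point is the usual account of response bias, and a
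variable one is the usual account of fast errors \cite{RR98}. Neither adds
any predictions to the unbiased model with unrestricted drift.

\begin{thm}\label{t.start}
{\em Absorbing the starting point into the drift.} Consider any model with
threshold $z$, in which $A$ and $X_0$ may be dependent. For every integer
$r\ge1$ it is equivalent to an unbiased model with threshold
$Z=\sqrt{8r}\,z$ and the same non-decision time.
\end{thm}

The proof, in Appendix~\ref{a.start}, is constructive. The factor $\sqrt8$
makes the decay rates $n^2\Lambda$ in Eqn.~\eqref{e.g} multiples of the
spacing $\pi^2/Z^2$ in Eqn.~\eqref{e.h}. Because $Z$ depends only on $z$ and
$r$, conditions that share a threshold continue to do so.

\section{The extended DDM: Moving decision time into non-decision time}
\label{s.ext}

We now show that the ambiguity of \S\ref{s.pure} persists under the
variability that is fitted in practice. By a \emph{Ratcliff model} we mean
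one in which $A$ is Gaussian with mean $a$ and standard deviation
$\sigma_a\ge0$, and $X_0$ is independent of $A$ with $|X_0|\le x_*<z$. The
distributions of $X_0$ and $\Tnd$ are otherwise arbitrary. We say that a
delay $U$ \emph{can be transferred} if, for all sufficiently large integers
$r$, the model is equivalent to an unbiased model with threshold
$\sqrt{8r}\,z$ and non-decision time $\Tnd+U$.

\begin{thm}\label{t.ext}
{\em Transfer in Ratcliff models.}
\begin{enumerate}
\item[(i)] In every Ratcliff model, an exponential delay with mean
$\varepsilon$ can be transferred whenever
\begin{equation}
\frac1\varepsilon>\frac{9\pi^2}{32z^2\cos^2\big(\frac{\pi x_*}{2z}\big)}
+\frac{\big(|a|+(z+x_*)\sigma_a^2\big)^2+\sigma_a^2}{2}.
\label{e.explicit}
\end{equation}
\item[(ii)] Fix $z$, $a_*$ and a delay $U$ for which the inequalities
\eqref{e.eps} are strict. There is $\delta>0$ such that $U$ can be
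transferred in every Ratcliff model with threshold $z$, $|a|\le a_*$,
$\sigma_a\le\delta$ and $x_*\le\delta$.
\end{enumerate}
\end{thm}

See Appendix~\ref{a.ext} for the proof. For finitely many conditions with a
common threshold, one delay and one value of $r$ serve for all. In part (ii)
the mean of $U$ may be any number in $(0,m(a_*))$. For an instance of part
(i) take $z=0.6$, $|a|\le2$, $\sigma_a\le0.5$ and $x_*=z/2$. The right side
of \eqref{e.explicit} is then below $18.1$, so $55$ msec can be transferred.

\section{Effect of varying the threshold}
\label{s.two}

Instructions that stress speed or accuracy are commonly assumed to change
the threshold and nothing else. For pure data this assumption removes the
ambiguity among unbiased models, with no restriction on the shape of either
distribution.

\begin{prop}\label{p.two}
{\em Identification from two thresholds.} Let data come from two unbiased
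pure DDMs with thresholds $z_1<z_2$, a common drift $a\ne0$ and a common
non-decision time distribution. Suppose that they are equivalent,
respectively, to unbiased models with thresholds $Z_1$ and $Z_2$ that share a
drift distribution and a non-decision time distribution. Then $Z_j=z_j$,
$A=a$ almost surely, and the non-decision time distribution is the true one.
\end{prop}

The proof is in Appendix~\ref{a.two}.

\section{Conclusion}
\label{s.concl}

We constructed drift-diffusion models that agree exactly on choices and
response times but disagree on the duration of the decision.
Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Source of data} & {\bf New threshold} & {\bf Mean time transferred} & {\bf Result}\\
\hline
Unbiased pure, $|a|\le a_*$ & $z$ & any value below $m(a_*)$ & Thm.~\ref{t.pure}\\
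Any model & $\sqrt{8r}\,z$, any $r$ & $0$ & Thm.~\ref{t.start}\\
Any Ratcliff model & $\sqrt{8r}\,z$, large $r$ & see \eqref{e.explicit} & Thm.~\ref{t.ext}(i)\\
Ratcliff, near unbiased pure & $\sqrt{8r}\,z$, large $r$ & close to $m(a_*)$ & Thm.~\ref{t.ext}(ii)\\
Unbiased pure, $a\ne0$, two thresholds & no change possible & none possible & Prop.~\ref{p.two}\\
\hline
\end{tabular}
\caption{Equivalent unbiased models with unrestricted drift distributions.}
\label{tab}
\end{table}

The alternative drift distributions are not Gaussian and their shapes vary
with difficulty, while the added delays have exponential tails. Our results
therefore do not contradict identification within the conventional
parametric family, or under a constant non-decision time. They show that in
experiments that vary only difficulty, the estimate of $\Tnd$ comes from such
assumptions, and that even a perfect fit cannot confirm them. This applies to
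likelihood methods as much as to methods based on moments.

We have not determined the full range of mean non-decision times for a
general Ratcliff model. Nor do we know whether Proposition~\ref{p.two}
extends to data with random drift, or to competing models with variable
starting points.

\section*{Appendices}
\appendix

\section{Proof of Theorem~\ref{t.pure}}
\label{a.pure}

Put $S_0=1$ and $S_i(s)=\prod_{l=1}^i(s+\Lambda_l)$, and expand
\begin{equation}
P(s-a^2/2)=\sum_{i=0}^N\gamma_i(a)\,S_i(s).
\label{e.newton}
\end{equation}
We claim that all $\gamma_i(a)\ge0$ if $\varepsilon_n\nu_n(a)\le1$ for
$n\le N$. Multiply in the factors of $P$ one at a time, using
\[
\big(1+\varepsilon_n(s-a^2/2)\big)S_i
=\varepsilon_nS_{i+1}+\big(1-\varepsilon_n\nu_{i+1}(a)\big)S_i .
\]
At the $n$-th step only indices $i\le n-1$ occur. For these
$\nu_{i+1}(a)\le\nu_n(a)$, so both coefficients are nonnegative, which proves
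the claim. By \eqref{e.eps} it applies to every $|a|\le a_*$. For later use
we record
\begin{equation}
\gamma_0(a)=\prod_{n=1}^N\big(1-\varepsilon_n\nu_1(a)\big),\qquad
\gamma_N(a)=\prod_{n=1}^N\varepsilon_n .
\label{e.ends}
\end{equation}

Let $q=e^{-8\Lambda t}$. By Eqn.~\eqref{e.g},
\[
h_z(t)=\frac{\pi}{4z^2}\sum_{n\ge0}(-1)^n(2n+1)e^{-\Lambda_{n+1}t},
\qquad e^{-\Lambda_{n+1}t}=q^{1/8+n(n+1)/2}.
\]
Since $\Lambda_l-\Lambda_{n+1}=-4\Lambda(n-l+1)(n+l)$, the number
$S_i(-\Lambda_{n+1})$ equals $(-4\Lambda)^i(n+i)!/(n-i)!$ for $n\ge i$ and
vanishes for $n<i$. Eqns.~\eqref{e.AR1} and \eqref{e.h} therefore give
\[
S_i(D)h_z=(4\Lambda)^i(2i+1)!\,\cA_i(q)\,h_z .
\]
As $P(D)[e^{-a^2t/2}h_z]=e^{-a^2t/2}P(D-a^2/2)h_z$, we obtain
\begin{equation}
P(D)f_\pm=h_z\,e^{\pm az}\sum_{k\ge0}c_ke^{-(a^2/2+8\Lambda k)t},\qquad
\sum_{k\ge0}c_kq^k=\sum_{i=0}^N\gamma_i(a)(4\Lambda)^i(2i+1)!\,\cA_i(q).
\label{e.ck}
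\end{equation}
All $c_k$ are nonnegative. This is Eqn.~\eqref{e.M} with $Z=z$, where $M_\pm$
has mass $e^{\pm az}c_k$ at the point at which $y=y_k$. The inequalities
$M_\pm\ge e^{-2y}M_\mp$ hold because $y_k\ge|a|z$. Lemma~\ref{l.delay} gives
the equivalence, and Eqn.~\eqref{e.muM} gives Eqn.~\eqref{e.law}.

Finally, $\cA_i$ is dominated coefficientwise by $\cA_1^i$, and
$\cA_1=\sum_k\sigma_1(k)q^k$. Hence $c_k$ grows at most polynomially. Since
$\prob(|A|=y_k/z)=c_k\cosh(az)/\cosh y_k$, we have $\E[e^{b|A|}]<\infty$ for
$b<z$. \hfill$\Box$

\section{Proof of Theorem~\ref{t.start}}
\label{a.start}

Put
\[
\ell=\pi^2/Z^2=\Lambda/r,\qquad q=e^{-\ell t},\qquad Q=q^r=e^{-\Lambda t},
\qquad w=1+\cos\theta .
\]
For the starting points $\pm x$ the values of $w$ are
$w_\pm=1\pm\sin(\pi x/2z)\in(0,2)$, and $\sin\theta=\cos(\pi x/2z)$ is the
same for both. Differentiating Eqn.~\eqref{e.AR2} in $\theta$ gives
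\[
\sum_{n\ge1}n\sin(n\theta)Q^{n^2}
=\sin\theta\,\frac{\phi(Q)^2}{\phi(Q^2)}\sum_{j\ge0}(j+1)(2w)^j\cC_{j+1}(Q).
\]
With Eqns.~\eqref{e.g} and \eqref{e.h} this becomes
\begin{equation}
g(t;x)=8r\sin\theta\;h_Z(t)\,q^{r-1/8}\sum_{j,k\ge0}b_{jk}w^jq^k,
\label{e.gb}
\end{equation}
where
\begin{equation}
\sum_{k\ge0}b_{jk}q^k=(j+1)2^j\,\frac{Q^{-1}\cC_{j+1}(Q)}{\phi(Q)\phi(Q^2)}
\prod_{n\ge1,\ r\nmid n}(1-q^n)^{-3}.
\label{e.b}
\end{equation}
The right side of Eqn.~\eqref{e.b} is $1/(1-q)$ times a series with
nonnegative coefficients. That factor comes from $1/\phi(Q)$ if $r=1$, and
from the last product if $r\ge2$. Recalling that $\cC_{j+1}(Q)$ begins with
$Q^{(j+1)^2}$, we have
\begin{equation}
0\le b_{j0}\le b_{j1}\le\cdots,\qquad b_{00}=1,\qquad
b_{jk}=0\ \text{ unless }(j+1)^2\le k+1 .
\label{e.bprop}
\end{equation}

Let $B_k(w)=\sum_jb_{jk}w^j$. We claim that
\begin{equation}
1\le B_k(w)\le\exp\big(\pi\sqrt{10k/3}\big),\qquad 0\le w\le2 .
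\label{e.B}
\end{equation}
The lower bound and the case $k=0$ follow from \eqref{e.bprop}, as does
$B_k(w)\le B_k(2)$. Dividing Eqn.~\eqref{e.gb} by $\sin\theta$ and letting
$\theta\to0$ gives
\[
\sum_kB_k(2)q^k=\phi(q)^{-3}\sum_{n\ge1}n^2Q^{n^2-1}.
\]
The last sum is dominated coefficientwise by $(1-Q)^{-2}$, and hence by
$\phi(q)^{-2}$. For $\beta>0$,
\[
-\log\phi(e^{-\beta})=\sum_{n\ge1}\frac1{n(e^{n\beta}-1)}\le\frac{\pi^2}{6\beta}.
\]
Thus $B_k(2)\le\exp\big(\beta k+5\pi^2/(6\beta)\big)$, and minimizing over
$\beta$ proves \eqref{e.B}.

Now fix a drift $v$ and a starting point $x$. By Eqns.~\eqref{e.f} and
\eqref{e.gb}, the densities have the form \eqref{e.M} with
\begin{equation}
M_\pm^{v,x}=8r\sin\theta\;e^{v(\pm z-x)}\sum_{j,k}b_{jk}w_\pm^j\,
\delta_{\lambda_k(v)},\qquad
\lambda_k(v)=\frac{v^2}2+\Big(k+r-\frac18\Big)\ell ,
\label{e.Mvx}
\end{equation}
where $\delta_\lambda$ is the unit mass at $\lambda$. At $\lambda_k(v)$,
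\begin{equation}
y^2=8rv^2z^2+2\pi^2\big(k+r-\tfrac18\big).
\label{e.y}
\end{equation}
By \eqref{e.B} and the Cauchy--Schwarz inequality, the logarithm of the ratio
of the two masses there is at most
\[
2|v|z+\pi\sqrt{10k/3}\le\sqrt{\tfrac12+\tfrac53}\;\sqrt{8v^2z^2+2\pi^2k}
\le\tfrac32\,y
\]
in absolute value. Hence
\begin{equation}
M_\pm^{v,x}\ge e^{-3y/2}M_\mp^{v,x}.
\label{e.slack}
\end{equation}
Since $y$ is a function of $\lambda$ alone, this inequality survives
averaging over any joint distribution of $(v,x)$. So does Eqn.~\eqref{e.M},
by Tonelli's theorem. Lemma~\ref{l.crit} completes the proof. \hfill$\Box$

\section{Proof of Theorem~\ref{t.ext}}
\label{a.ext}

We keep the notation of Appendix~\ref{a.start}. For large drifts $v$ the
operator $P(D)$ can produce negative masses. We show that smaller drifts
compensate for them when $r$ is large. All constants below are independent of
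$j$, $k$, $v$, $r$ and $x\in[-x_*,x_*]$.

\subsection{The action of $P(D)$}

By Eqn.~\eqref{e.g}, $\partial_tg=\Lambda\,\partial_\theta^2g$. Direct
differentiation gives
$\partial_\theta^2[\sin\theta\,F(w)]=\sin\theta\,(\cL F)(w)$, where
\begin{equation}
\cL F=w(2-w)F''+3(1-w)F'-F,\qquad
\cL w^j=j(2j+1)w^{j-1}-(j+1)^2w^j .
\label{e.L}
\end{equation}
Define
\[
R_j(v,w)=w^{-j}\,P(\Lambda\cL-v^2/2)\,w^j .
\]
This is a polynomial in $j$, $v^2$ and $1/w$, of degree at most $2N$ in $j$
and at most $N$ in $v^2$. Since $w_\pm$ stay away from $0$,
\begin{equation}
|R_j(v,w_\pm)|\le C\,(j+1)^{2N}(1+v^2)^N .
\label{e.Rup}
\end{equation}
The series \eqref{e.gb} is entire in $w$ and may be differentiated term by
term. Applying $P(D)$ to the densities therefore multiplies the $(j,k)$ term
of Eqn.~\eqref{e.Mvx} by $R_j(v,w_\pm)$.

Fix $x$. Let $M_\pm$ be the average of $M_\pm^{v,x}$ over the Gaussian drift,
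and let $\widetilde M_\pm$ be the same average with the factors $R_j$
inserted. By \eqref{e.bprop}, \eqref{e.y} and \eqref{e.Rup},
\begin{equation}
|\widetilde M_\pm|\le C_1\,y^{4N}M_\pm .
\label{e.upper}
\end{equation}
In particular the Laplace transforms of $\widetilde M_\pm$ converge absolutely
for $t>0$. Thus $\widetilde M_\pm$ represent $P(D)f_\pm$ in the sense of
Eqn.~\eqref{e.M}, given $X_0=x$.

\subsection{A sufficient condition}

Let $G_x^\pm$ be the drift distribution weighted by $e^{v(\pm z-x)}$ and
normalized. It is Gaussian with mean $a+(\pm z-x)\sigma_a^2$ and variance
$\sigma_a^2$.

\begin{lem}\label{l.abel}
Suppose that there are numbers $\omega_j\ge1$ and a polynomial $\rho$,
nonincreasing on $[0,\infty)$, such that for both signs and all $j\ge0$,
$v\in\mathbb{R}$ and $|x|\le x_*$,
\begin{equation}
R_j(v,w_\pm)\ge\omega_j\,\rho(v^2/2)
\qquad\text{and}\qquad
\int\rho(v^2/2)\,G_x^\pm(dv)>0 .
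\label{e.hyp}
\end{equation}
Then $U$ can be transferred.
\end{lem}

\begin{proof}
By continuity in $x$ the integrals are at least $3c$ for some $c>0$. Put
$\tilde\rho=\rho-c$, so that $R_j\ge c+\omega_j\tilde\rho(v^2/2)$. We claim
that for large $r$
\begin{equation}
\widetilde M_\pm\ge c\,M_\pm .
\label{e.lower}
\end{equation}
It suffices to show, for each $j$, that the signed measure
\begin{equation}
\sum_kb_{jk}\int\tilde\rho(v^2/2)\,\delta_{\lambda_k(v)}\,G_x^\pm(dv)
\label{e.signed}
\end{equation}
is nonnegative. If $\sigma_a=0$ this is clear, since
$\tilde\rho(a^2/2)\ge2c$.

Let $\sigma_a>0$, let $p$ be the density of $v^2/2$ under $G_x^\pm$, and put
$\psi=\tilde\rho\,p$. The measure \eqref{e.signed} is absolutely continuous
and is carried by the points $u+(K+r-\frac18)\ell$ with $0<u\le\ell$ and
$K=0,1,\dots$. Its density at such a point is
\[
\sum_{i=0}^Kb_{j,K-i}\,\psi(u+i\ell).
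\]
By \eqref{e.bprop} the weights are nonnegative and nonincreasing in $i$. By
summation by parts, the density is nonnegative if all partial sums of
$\sum_{i\ge0}\psi(u+i\ell)$ are. Since $\tilde\rho$ is nonincreasing, the
terms change sign at most once, from positive to negative. It is therefore
enough that the full sum be positive.

We have $\int\psi\ge2c$, and so $\tilde\rho(0)>0$. Choose $\lambda_*>0$,
independent of $x$, so small that $\tilde\rho>0$ on $[0,\lambda_*]$ and
$\int_0^{\lambda_*}\psi\le c$. On $[\lambda_*,\infty)$ the function $\psi$
and its derivative decay exponentially, uniformly in $x$. Its supremum and
total variation there are thus uniformly bounded. Dropping the positive terms
with $u+i\ell<\lambda_*$ leaves a Riemann sum, and
\[
\ell\sum_{i\ge0}\psi(u+i\ell)\ge\int_{\lambda_*}^\infty\psi-C_2\ell
\ge c-C_2\Lambda/r .
\]
This is positive for large $r$, uniformly in $u$ and $x$, which proves
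\eqref{e.lower}.

Combining \eqref{e.lower}, \eqref{e.slack} and \eqref{e.upper}, the measures
$\widetilde M_\pm$ are nonnegative and
\[
\widetilde M_\pm\ge c\,e^{-3y/2}M_\mp
\ge\frac{c}{C_1}\,y^{-4N}e^{-3y/2}\,\widetilde M_\mp .
\]
On their supports $y\ge\pi\sqrt{2r-1/4}$, by Eqn.~\eqref{e.y}. For large $r$
the last factor therefore exceeds $e^{-2y}$. We now average over $x$ and
apply Lemma~\ref{l.delay}.
\end{proof}

\subsection{Proof of part (i)}

Here $N=1$, and by Eqn.~\eqref{e.L}
\[
R_j(v,w)=1-\frac{\varepsilon v^2}2
+\varepsilon\Lambda\Big[\frac{(2-w)j^2-(2w-1)j}{w}-1\Big].
\]
Minimizing over real $j$ shows that the bracket is at least
$-(4w+1)/(4w(2-w))$. Since $w<2$ and $w(2-w)=\cos^2(\pi x/2z)$, the first
condition in \eqref{e.hyp} holds with $\omega_j=1$ and
\[
\rho(\lambda)=1-\varepsilon\lambda
-\frac{9\varepsilon\Lambda}{4\cos^2(\pi x_*/2z)} .
\]
The second moment of $G_x^\pm$ is at most
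$(|a|+(z+x_*)\sigma_a^2)^2+\sigma_a^2$, so \eqref{e.explicit} gives the
second condition. \hfill$\Box$

\subsection{Proof of part (ii)}

Choose $\bar a>a_*$ such that $\varepsilon_n\nu_n(\bar a)<1$ for all
$n\le N$. Differentiating the first formula in \eqref{e.L} $2l$ times at
$w=1$ gives
\[
\big[(\cL+(2l+1)^2)F\big]^{(2l)}(1)=F^{(2l+2)}(1).
\]
By induction, $[S_i(\Lambda\cL)F](1)=\Lambda^iF^{(2i)}(1)$. With
Eqn.~\eqref{e.newton} this yields
\[
R_j(v,1)=\sum_{i=0}^N\gamma_i(v)\,\Lambda^i\,j(j-1)\cdots(j-2i+1).
\]
For $|v|\le\bar a$ every term is nonnegative, and by Eqn.~\eqref{e.ends}
$\gamma_0$ and $\gamma_N$ are bounded below by positive constants. Hence
$R_j(v,1)\ge2c'(j+1)^{2N}$ for some $c'>0$ and all integers $j\ge0$.

As a polynomial in $j$, $R_j$ has degree at most $2N$, and its coefficients
are continuous in $(v,w)$. There is therefore $\delta\in(0,z/2)$ such that
\[
R_j(v,w_\pm)\ge c'(j+1)^{2N}\qquad(|v|\le\bar a,\ |x|\le\delta).
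\]
For $|v|\ge\bar a$ and $|x|\le z/2$, \eqref{e.Rup} gives
$R_j(v,w_\pm)\ge-C_3(j+1)^{2N}(v/\bar a)^{2N}$. The first condition in
\eqref{e.hyp} thus holds with
\[
\omega_j=(j+1)^{2N},\qquad
\rho(\lambda)=c'-(c'+C_3)\big(2\lambda/\bar a^2\big)^{L},
\]
for any integer $L\ge N$. Take $L$ so large that $\rho(a_*^2/2)>0$. As
$\sigma_a\to0$, the integrals in \eqref{e.hyp} converge to
$\rho(a^2/2)\ge\rho(a_*^2/2)$, uniformly for $|a|\le a_*$ and $|x|\le z/2$.
After decreasing $\delta$ they are positive whenever $\sigma_a\le\delta$, and
Lemma~\ref{l.abel} applies. \hfill$\Box$

\section{Proof of Proposition~\ref{p.two}}
\label{a.two}

In the true model $f_+=e^{2az_j}f_-$ in condition $j$. The Laplace transform
of a non-decision time is positive for $s\ge0$ and cancels from ratios, so
the DT densities of the competing model satisfy the same relation. By
Eqn.~\eqref{e.M} and the uniqueness of Laplace transforms,
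$M_+=e^{2az_j}M_-$. Let $\chi=\E[\operatorname{sign}A\mid|A|]$. Taking the sum
and the difference in Eqn.~\eqref{e.Mmu} gives, almost surely,
\begin{equation}
\chi\,\tanh(|A|Z_j)=\tanh(az_j),\qquad j=1,2 .
\label{e.chi}
\end{equation}
As $a\ne0$, both $A$ and $\chi$ are nonzero, and
\[
\frac{\tanh(|A|Z_1)}{\tanh(|A|Z_2)}=\frac{\tanh(az_1)}{\tanh(az_2)}<1 .
\]
Hence $Z_1<Z_2$. The left side is then strictly increasing in $|A|$, because
$\partial_\alpha\log\tanh(\alpha Z)=2Z/\sinh(2\alpha Z)$ is strictly
decreasing in $Z$. So $|A|$ equals a constant $\alpha$.

We next divide the RT transforms of the two conditions. The non-decision
times cancel, and by Eqn.~\eqref{e.lt} there is $C>0$ such that
\[
\frac{\cosh(Z_1\sqrt{\alpha^2+u^2})}{\cosh(Z_2\sqrt{\alpha^2+u^2})}
=C\,\frac{\cosh(z_1\sqrt{a^2+u^2})}{\cosh(z_2\sqrt{a^2+u^2})},
\qquad u=\sqrt{2s}\ge0 .
\]
As $u\to\infty$, taking logarithms gives
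\[
-(Z_2-Z_1)\Big(u+\frac{\alpha^2}{2u}\Big)
=\log C-(z_2-z_1)\Big(u+\frac{a^2}{2u}\Big)+O(u^{-3}).
\]
Thus $Z_2-Z_1=z_2-z_1$, $C=1$ and $\alpha=|a|$. With $\xi=\sqrt{a^2+u^2}$ the
identity now reads
\[
\frac{1+e^{-2Z_1\xi}}{1+e^{-2Z_2\xi}}=\frac{1+e^{-2z_1\xi}}{1+e^{-2z_2\xi}} .
\]
Subtracting $1$ and letting $\xi\to\infty$ gives $Z_1=z_1$, and hence
$Z_2=z_2$. Eqn.~\eqref{e.chi} then gives $\chi=\operatorname{sign}a$, so $A=a$
almost surely. The DT transforms now agree, and therefore so do those of the
non-decision times. \hfill$\Box$

\end{document}
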